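# Exact Decoupling of Dependent Labels and Performance Guarantees with 0-1 Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Performance guarantees for classification, including those of minimax risk classifiers (MRCs), are usually proved for independent labels. This paper shows that independence can always be recovered while keeping a constant fraction of the data. Take any joint distribution of $N$ labels and keep one label at random out of every $L$. The labels kept then follow *exactly* a mixture of product distributions. The Bayes risk of the components falls short of the risk of predicting the original sequence by only $O(L^{-1/2})$, and their Shannon entropy per label falls short by only $O(L^{-1}\log L)$. Both rates are optimal and do not depend on $N$.

The dual construction applies to any statistic that bounds the Bayes risk in expectation for independent labels. Averaged over subsamples, such a statistic becomes a mistake bound for every individual sequence. It is therefore valid with exponentially high confidence under arbitrary dependence. For i.i.d. data, the bound is attained in polynomial time by a mixture of MRC rules.

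## 1. Introduction

A performance guarantee is a number, computed from the training samples, that certifies how accurately labels can be predicted. MRCs obtain such a number by minimizing the worst-case error probability over a confidence set of distributions (Mazuelas, Romero and Grünwald, 2023). They build on the duality between minimax decisions and maximum entropy (Grünwald and Dawid, 2004). For the 0-1 loss, this duality is expressed by a maximum over subsets of labels, which stand for uniform distributions on those subsets.

Like most guarantees, those of MRCs are derived from independent samples. Mazuelas et al. also point out a gap between bounds that hold in expectation and bounds that hold with high probability, and they aim at methods that work outside the standard sampling assumptions. This suggests a general question. What survives of a guarantee that is known only in expectation and only for independent labels, when the labels are dependent and high confidence is required?

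The question leads to representing an arbitrary joint distribution as a mixture of product distributions. A mixture of point masses always exists, so the difficulty is to preserve the entropy. The known general representations that preserve it are approximate.

The finite de Finetti theorem requires exchangeability (Diaconis and Freedman, 1980). Enforcing exchangeability by shuffling would destroy the link between labels and instances. The pinning lemma applies to every distribution, but gives approximate independence in total variation only for $o(\sqrt N)$ out of $N$ coordinates (Montanari, 2008; Raghavendra and Tan, 2012; Jain et al., 2019). Other decompositions handle all the coordinates, but control only covariances (Eldan, 2020), or transportation distances under a small-correlation assumption (Austin, 2020). Subsampling also turns adaptive contamination into approximately oblivious contamination, at a polynomial cost in sample size (Blanc and Valiant, 2025).

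This paper gives a representation that is exact, covers a constant fraction of the coordinates, and needs no assumption on the distribution. To our knowledge, it is the first entropy-preserving representation with these three properties. The contributions are the following.

- We prove the exact representation, for the 0-1 loss and for Shannon entropy, and show that both rates are optimal (Section 2).
- We deduce that, after a learning procedure of small mutual information, a constant fraction of the training labels is still an exactly independent sample with slightly perturbed probabilities. We also obtain exponential concentration for subsample averages whose order is proportional to the sample size (Section 3).
- We show that every guarantee for independent labels yields a mistake bound for individual sequences, and hence a high-confidence guarantee under arbitrary dependence. No stability assumption is needed (Section 4).
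- We turn any such guarantee into a classifier in polynomial time, with a constant-factor increase in sample size at fixed accuracy (Section 5).

Several ingredients come from earlier work. Resampling each coordinate from its conditional distribution, given the auxiliary variables created so far, is the idea of the sequential knockoff construction of Candès et al. (2018). That construction is exact, but its output can be trivial. The new step here is to interleave it with random deletions and to show that the entropy is then preserved. Rounding to level sets is the auxiliary variable of slice sampling (Neal, 2003). The learning algorithm uses a hybrid argument (Yao, 1982) and randomly completed label sequences (Cover, 1965).

*Notation:* $\mathcal X$ is a measurable set of instances and $\mathcal Y$ is a set of $k\ge2$ labels; $\Delta(\mathcal Y)$ is the set of distributions on $\mathcal Y$; $[n]=\{1,\dots,n\}$; logarithms are natural; $H$, $I$ and $\mathrm{KL}$ denote Shannon entropy, mutual information and relative entropy; $H_0(w)=1-\max_y w(y)$ is the Bayes risk of $w\in\Delta(\mathcal Y)$; a rule $\mathrm h$ has loss $\ell(\mathrm h,(x,y))=1-\mathrm h(y|x)$; $\mathbb I\{\cdot\}$ is the indicator function; and subsets $\mathcal C\subseteq\mathcal Y$ are always nonempty.

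## 2. Exact decoupling

This section defines decouplings, states the main theorem, and shows that its rates cannot be improved.

### 2.1 Problem formulation

Let $N=nL$, and let $Y$ be a vector of $N$ labels with an arbitrary joint distribution $\mathrm p$. In classification, $\mathrm p$ is the distribution of the labels given all the instances.

Split $Y$ into $n$ consecutive blocks of length $L$. We write $Y_{b,j}$ for label $j$ of block $b$, $Y_b$ for the whole block, and $Y_{<b}$ for the earlier blocks. Let $v_{b,j}$ be the conditional distribution of $Y_{b,j}$ given all the labels that precede it. The smallest expected error rate in predicting each label from the preceding ones is

$$R_{\rm seq}(\mathrm p)=\frac1N\sum_{b,j}\mathbb E\,H_0(v_{b,j}).$$

Let $J=(J_1,\dots,J_n)$ be uniform on $[L]^n$ and independent of $Y$. The *retained labels* are $Y_J=(Y_{1,J_1},\dots,Y_{n,J_n})$.

**Definition 1.** A *decoupling* of $\mathrm p$ is a random vector $W=(W_1,\dots,W_n)\in\Delta(\mathcal Y)^n$, defined jointly with $(Y,J)$, such that almost surely

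$$\mathbb P\{Y_J=(y_1,\dots,y_n)\mid J,W\}=\prod_{b=1}^nW_b(y_b)\quad\text{for all }y_1,\dots,y_n.\tag{1}$$

For each value of $J$, a decoupling writes the corresponding marginal of $\mathrm p$ as a mixture of product distributions. The mixture may depend on $J$. No label is altered and there is no approximation error.

### 2.2 Decouplings that preserve entropy

Define

$$\varepsilon_L=\sqrt{\frac{\log(2^k-1)}{2L}},\qquad \eta_L=\frac{(k-1)\big(1+\log(L+1)\big)}{L}.$$

**Theorem 2.** Let $\mathrm p$ be any distribution on $\mathcal Y^{nL}$.

(i) There is a decoupling in which every $W_b$ is uniform on a subset of $\mathcal Y$ and

$$\frac1n\sum_b\mathbb E\,H_0(W_b)\ \ge\ R_{\rm seq}(\mathrm p)-\varepsilon_L.\tag{2}$$

(ii) There is a decoupling with

$$\frac{H(\mathrm p)}N-\frac1n\sum_b\mathbb E\,H(W_b)\ =\ \frac1n\sum_b\mathbb E\,\mathrm{KL}(W_b\|v_{b,J_b})\ \le\ \eta_L.\tag{3}$$

**Proof.** See Appendix A.

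Part (ii) says that the independent labels have, on average, almost the same distributions that the original labels had given their past. The process may choose these conditional distributions adaptively. Its retained labels can nevertheless be generated exactly by choosing all the label distributions in advance.

Some deletion is necessary. The uniform distribution on binary vectors of even parity has almost full entropy, yet every product distribution supported on such vectors is a point mass.

The theorem also refines two classical results.

- Shearer's inequality gives $H(Y_J|J)\ge H(\mathrm p)/L$ (Chung et al., 1986). By (3), this remains true up to $n\eta_L$ after conditioning on a variable that makes the coordinates independent. Equivalently, it remains true after subtracting their common information in the sense of Wyner (1975).
- Random sampling preserves the entropy rate of a weak random source (Nisan and Zuckerman, 1996). Theorem 2 shows that it also makes the source elementary. If $k=2$ and $H(\mathrm p)\ge N(\log2-\gamma)$, Pinsker's inequality gives $R_{\rm seq}(\mathrm p)\ge\frac12-\sqrt{\gamma/2}$. The retained bits are then a mixture of sources in which some bits are fixed and all the others are independent and fair. The expected fraction of fixed bits is at most $\sqrt{2\gamma}+2\varepsilon_L$.

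### 2.3 Optimality

**Theorem 3.** Let $k=2$, let $n$ be even, and let $L\ge1$.

(i) There is a distribution $\mathrm p$ for which every decoupling satisfies

$$\frac1n\sum_b\mathbb E\,H_0(W_b)\le R_{\rm seq}(\mathrm p)-\frac1{8\sqrt{2L}}.$$

(ii) There is a distribution $\mathrm p$ for which every decoupling satisfies

$$\frac1n\sum_b\mathbb E\,H(W_b)\le\frac{H(\mathrm p)}N-\frac{\log L-2}{8L}.$$

In addition, for $k=nL$ there is a distribution for which every decoupling loses at least $\log(k/L)-1$ in Shannon entropy per label.

**Proof.** See Appendix B.

Both rates in Theorem 2 are therefore optimal in $L$, including the logarithm in $\eta_L$. For Shannon entropy, $L$ must grow at least linearly with the number of labels. Section 5.2 shows that logarithmic growth suffices for the 0-1 loss.

## 3. Reuse of training labels

Labels that start out independent become dependent once we condition on the outcome of learning, such as a data-dependent feature mapping. Theorem 2 describes what remains of their independence.

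In this section, $\mathrm q=\bigotimes_{b,j}\mathrm q_{b,j}$ is a product distribution on $\mathcal Y^N$. For $w\in\Delta(\mathcal Y)^n$, we write $\mathbb E_w$ for expectation under independent labels $y_b\sim w_b$, and we set

$$D_J(w)=\sum_b\mathrm{KL}(w_b\|\mathrm q_{b,J_b}).$$

**Corollary 4.** Let $Y\sim\mathrm q$.

(i) Let $A$ be a discrete, possibly randomized, function of $Y$, and let $J$ be independent of $(Y,A)$. There is a random vector $W$ such that, given $(A,J,W)$, the retained labels are independent with distributions $W_1,\dots,W_n$, and

$$\frac1n\,\mathbb E\,D_J(W)\le\frac{I(A;Y)}N+\eta_L.$$

(ii) For arbitrary functions $g_J:\mathcal Y^n\to\mathbb R$, let $\bar g(Y)=\mathbb E_J\,g_J(Y_J)$. Then

$$\frac1L\log\mathbb E\,e^{L\bar g(Y)}\ \le\ \mathbb E_J\max_{w\in\Delta(\mathcal Y)^n}\big\{\mathbb E_wg_J-D_J(w)\big\}+n\eta_L.\tag{4}$$

(iii) Let $\kappa>0$. Suppose that $0\le g_J\le1$, and that $\mathbb E_wg_J\le r$ whenever $D_J(w)\le\kappa n$. Then, for every $t>0$,

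$$\mathbb P\{\bar g(Y)\ge r+t\}\le e^{-N(\kappa t-\eta_L)}.\tag{5}$$

**Proof.** See Appendix C.

Information-theoretic generalization bounds control the bias of an average after learning (Xu and Raginsky, 2017). Under the same information budget, part (i) describes the whole joint distribution of a constant fraction of the labels.

Finner's (1992) inequality gives (4) without the term $n\eta_L$, but with a maximum over all joint distributions on $\mathcal Y^n$. In (4), product distributions suffice. Such mean-field bounds usually require smoothness and a gradient of low complexity (Chatterjee and Dembo, 2016). Here the functions $g_J$ are arbitrary.

Part (iii) applies, for example, to a test that keeps a constant error probability under small independent perturbations of the labels. Hoeffding's (1963) bound for its subsample average is $e^{-2Lt^2}$, which does not decrease with $n$. By (5), a large enough constant $L$ makes the error probability exponentially small in $n$.

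## 4. Performance guarantees

This section introduces a weak notion of guarantee and constructs classification rules from it. The construction is the dual of the proof of Theorem 2(i).

### 4.1 Guarantees for independent labels

**Definition 5.** A measurable function $G:(\mathcal X\times\mathcal Y)^n\to\mathbb R$ is a *guarantee* if, for all instances $x_1,\dots,x_n$ and all $w\in\Delta(\mathcal Y)^n$,

$$\mathbb E_w\,G\big((x_1,y_1),\dots,(x_n,y_n)\big)\ge\frac1n\sum_bH_0(w_b).\tag{6}$$

For an array of samples $z_{b,j}=(x_{b,j},y_{b,j})$, its *subsample average* is

$$\overline G=\mathbb E_J\,G(z_{1,J_1},\dots,z_{n,J_n}).$$

By the level-set rounding in Appendix A, it is enough to check (6) when each $w_b$ is uniform on a subset. The following are guarantees.

- **The minimax risk of an MRC plus $\delta$,** for a fixed feature mapping and a confidence vector from Hoeffding's inequality at level $\delta$. The uncertainty set contains $\frac1n\sum_b\delta_{x_b}\otimes w_b$ with probability at least $1-\delta$. By concavity, the Bayes risk of this distribution is at least the right side of (6).
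- **The leave-one-out error of any learning algorithm.** Each prediction is independent of the label it predicts.
- **The statistic $d/n+\mathbb I\{\text{no }f\in\mathcal F\text{ fits the sample}\}$,** for a binary class $\mathcal F$ of VC dimension $d$. If more than $2d$ labels are fair, Sauer's lemma shows that the indicator has mean at least $1/2$.
- **The parity of $n$ labels in $\{0,1\}$.** It has mean $1/2$ as soon as one label is fair.

The last example shows how little (6) asks. The parity supplies no classifier and changes completely with any one label. It also equals zero with probability $1/2$ on pure noise.

### 4.2 MRC rules obtained from a guarantee

For a score vector $f\in\mathbb R^{\mathcal Y}$, let

$$\varphi(f)=\max_{\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}f(y)-1}{|\mathcal C|},\qquad \sigma(f)(y)=\big(f(y)-\varphi(f)\big)_+.\tag{7}$$

This is the MRC rule for fixed marginals in Mazuelas et al. (2023, Section 2.3); see also Farnia and Tse (2016) and Fathony et al. (2016). It is a distribution, because

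$$\sum_y\sigma(f)(y)=\max_{\mathcal C}\sum_{y\in\mathcal C}\big(f(y)-\varphi(f)\big)=1.$$

A maximizing set in (7) is found by sorting the scores.

We use (7) with scores computed from $G$. Given positions $J_t$ and label sets $\mathcal C_t$ for all $t>b$, define

$$f_b(x,y)=-n\,\mathbb E\,G\big(z_{1,J'_1},\dots,z_{b-1,J'_{b-1}},\,(x,y),\,(x_{b+1,J_{b+1}},U_{b+1}),\dots,(x_{n,J_n},U_n)\big).\tag{8}$$

The expectation is over independent variables $J'_t$, uniform on $[L]$, and $U_t$, uniform on $\mathcal C_t$. Earlier blocks thus contribute real samples, and later blocks contribute synthetic labels.

Let $\tilde f_b(x,y)$ be the estimate of (8) from $T$ independent draws. The value $T=\infty$ means $\tilde f_b=f_b$. Define

$$\mathrm h_b(\cdot|x)=\mathbb E\,\sigma\big(\tilde f_b(x,\cdot)\big),$$

where the expectation is over these draws.

**Algorithm 1: MRC rules from a guarantee**

For $b=n,n-1,\dots,1$:

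1. Draw $J_b$ uniformly from $[L]$.
2. Compute $\tilde f_b(x_{b,J_b},\cdot)$ with fresh draws.
3. Let $\mathcal C_b$ be a set that attains the maximum in $\varphi\big(\tilde f_b(x_{b,J_b},\cdot)\big)$.

Output the positions $J_1,\dots,J_n$ and the sets $\mathcal C_1,\dots,\mathcal C_n$, which determine $\mathrm h_1,\dots,\mathrm h_n$.

Set $\zeta=0$ if $T=\infty$. For finite $T$, assume $0\le G\le B$ and set $\zeta=nB\sqrt{\log k/(2T)}$.

**Lemma 6.** For every guarantee $G$ and every array of samples,

$$\mathbb E\,\frac1N\sum_{b,j}\ell(\mathrm h_b,z_{b,j})\le\overline G+\zeta,$$

where the expectation is only over the randomness of Algorithm 1.

**Proof.** See Appendix D.

The rule $\mathrm h_b$ uses the labels of its own block and of later blocks only through the sets $\mathcal C_t$. These sets carry at most $n\log(2^k-1)$ nats, while the rules are evaluated on $nL$ labels. This prevents overfitting.

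### 4.3 Individual sequences and dependent labels

**Theorem 7.** Let $G$ be a guarantee and fix $N$ instances. There are rules $\mathrm h_{b,j}$, each depending only on the instances and on the labels that precede position $(b,j)$, such that for every label sequence

$$\frac1N\sum_{b,j}\ell(\mathrm h_{b,j},z_{b,j})\le\overline G+\varepsilon_L.\tag{9}$$

Consequently, for every joint distribution of the labels, with probability at least $1-\delta$,

$$\frac1N\sum_{b,j}H_0(v_{b,j})\le\overline G+\varepsilon_L+\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{10}$$

For $k=2$ and even $n$, the term $\varepsilon_L$ in (9) cannot in general be replaced by a number smaller than $1/(8\sqrt{2L})$.

**Proof.** See Appendix E.

Taking $\delta=e^{-n}$ in (10) adds only $1/\sqrt{2L}$. At fixed accuracy, a constant factor in sample size therefore pays for both arbitrary dependence and exponentially high confidence. By a union bound, one can also select among exponentially many guarantees after seeing the data.

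Cover (1965) characterized the attainable mistake bounds for binary sequences among functions that change by at most $1/N$ when one label changes. Theorem 7 gives a characterization, up to subsampling, with no such restriction. The error rate of any sequential predictor is a guarantee, and the subsample average of any guarantee is attainable up to $\varepsilon_L$.

## 5. Efficient learning

The predictor in Theorem 7 aggregates exponentially many rules. For i.i.d. samples, the output of Algorithm 1 can be used directly.

### 5.1 Polynomial-time classifiers

Let $\mathrm h$ be the average of $\frac1n\sum_b\mathrm h_b$ over the randomness of Algorithm 1. To classify $x$ with $\mathrm h$, run the algorithm, choose $b$ uniformly, and draw a label from $\sigma(\tilde f_b(x,\cdot))$. This takes $(n+1)kT$ evaluations of $G$.

**Theorem 8.** Let $G$ be a guarantee with values in $[0,B]$, and let the $N=nL$ samples be i.i.d. from any distribution. With probability at least $1-\delta$, the error probability of $\mathrm h$ satisfies

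$$R(\mathrm h)\le\overline G+\frac1L+\sqrt{\frac{n\log(2^k-1)+\log(1/\delta)}{2N}}+nB\sqrt{\frac{\log k}{2T}}.\tag{11}$$

In particular, for $\epsilon\in(0,1)$, the bound $R(\mathrm h)\le\overline G+\epsilon$ holds with

$$N=O\Big(\frac{nk+\log(1/\delta)}{\epsilon^2}\Big),\qquad T=O\Big(1+\frac{n^2B^2\log k}{\epsilon^2}\Big).$$

**Proof.** See Appendix F.

The bound (11) needs no held-out data. Its leading term has the same expectation as $G$ on $n$ samples, and it can be estimated by drawing subsamples.

Conversely, the leave-one-out error of a learner is a guarantee whose expectation is that learner's expected error. At fixed accuracy and number of labels, computing a guarantee and learning a classifier therefore have the same sample complexity up to a constant factor. This remains true when both are restricted to polynomial time.

The closest earlier reductions turn refutation algorithms or consistency oracles into learners. They have polynomial sample overhead (Vadhan, 2017), which is cubic in Kothari and Livni (2018) and, up to logarithms, in Daskalakis and Golowich (2024). Refutation requires soundness only on pure noise, so it does not imply (6), and Theorem 8 does not subsume the reductions from refutation.

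### 5.2 Large label sets

Fix an integer $1\le s<k$. Theorems 2(i), 7 and 8 remain valid with $2^k-1$ replaced by $k^s$ and with an additional error $1/s$. It suffices to use only sets with at most $s$ labels, of which there are at most $k^s$.

In Appendix A, replace any level set with more than $s$ elements by a uniformly random subset of size $s$. This preserves the mean of the rounding and lowers $H_0$ by at most $1/s$.

In Algorithm 1, replace any maximizing set with more than $s$ elements by its $s$ highest-scoring labels. The average score does not decrease, so (16) in Appendix D holds with $1/s$ added.

Taking $s$ of order $1/\epsilon$ shows that $L=O(\epsilon^{-3}\log k)$ suffices for accuracy $\epsilon$, apart from the confidence term.

## 6. Conclusion

Every joint distribution on a finite alphabet is, on a random constant fraction of its coordinates, an exact mixture of product distributions with almost no loss of entropy. The optimal loss is of order $L^{-1/2}$ for the 0-1 loss and $L^{-1}\log L$ for Shannon entropy. For the 0-1 loss, the components are uniform on label sets, as in the definition of MRC rules. Those same rules turn any guarantee into a classifier with a high-confidence bound.

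Three limitations remain. Condition (6) concerns independent labels at arbitrary instances, which is stronger than validity under i.i.d. sampling alone. Polynomial running time is proved for the classifier of Theorem 8 and not for the sequential predictor. Finally, the lower bounds concern Theorems 2 and 7, and the optimal dependence on $L$ in Theorem 8 is left open.

## Appendix A. Proof of Theorem 2

A *rounding* consists of a finite set $\mathcal Q\subset\Delta(\mathcal Y)$ and, for each $u\in\Delta(\mathcal Y)$, a distribution $\rho(\cdot|u)$ on $\mathcal Q$ such that $\sum_w\rho(w|u)\,w=u$. We construct a decoupling from any rounding, and then choose two particular roundings. All the random variables below take finitely many values.

**Construction.** We generate the pairs $(J_b,W_b)$ for $b=n,\dots,1$. Write $S_b=(J_t,W_t)_{t\ge b}$, with $S_{n+1}$ empty.

Suppose that the joint distribution of $(Y,S_{b+1})$ has been defined. Let $u_{b,j}$ be the conditional distribution of $Y_{b,j}$ given $S_{b+1}$ and the labels that precede $(b,j)$. Draw $J_b$ uniformly and independently of $(Y,S_{b+1})$. With $u=u_{b,J_b}$ and $y=Y_{b,J_b}$, draw $W_b$ according to

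$$\mathbb P\{W_b=w\mid Y,S_{b+1},J_b\}=\frac{\rho(w|u)\,w(y)}{u(y)}.\tag{12}$$

We have $u(y)>0$ almost surely, and these probabilities sum to one because the rounding has mean $u$. Each $J_b$ is independent of $(Y,J_{b+1},\dots,J_n)$. Hence $J$ is uniform and independent of $Y$, as required.

**Exactness.** Condition on $J_b=j$, on $S_{b+1}$, and on the labels that precede $(b,j)$. Then $Y_{b,j}$ has distribution $u_{b,j}$. By (12), the pair $(W_b,Y_{b,j})$ has conditional distribution

$$(w,y)\longmapsto\rho(w|u_{b,j})\,w(y).\tag{13}$$

It follows that

$$\mathbb P\{Y_{b,J_b}=y\mid Y_{<b},S_b\}=W_b(y).$$

The remaining pairs $(J_t,W_t)_{t<b}$ are generated from $(Y_{<b},S_b)$ and fresh randomness. Conditioning on them does not change this identity, so

$$\mathbb P\{Y_{b,J_b}=y\mid Y_{<b},S_1\}=W_b(y).$$

The retained labels of earlier blocks are functions of $(Y_{<b},S_1)$, and $S_1=(J,W)$. The chain rule now gives (1).

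**Information carried by the auxiliary variables.** Let $a_b=I(Y_{\le b};S_{b+1})$, so that $a_0=a_n=0$. Since $J_b$ is independent of $(Y,S_{b+1})$,

$$\begin{aligned}
a_{b-1}&=I(Y_{<b};S_{b+1})+I(Y_{<b};W_b\mid S_{b+1},J_b)\\
&\le a_b-I(Y_b;S_{b+1}\mid Y_{<b})+\log|\mathcal Q|.
\end{aligned}$$

The chain rule within block $b$ gives

$$I(Y_b;S_{b+1}\mid Y_{<b})=\sum_j\mathbb E\,\mathrm{KL}(u_{b,j}\|v_{b,j}).$$

Summing over $b$ and dividing by $N$, we obtain

$$\frac1N\sum_{b,j}\mathbb E\,\mathrm{KL}(u_{b,j}\|v_{b,j})\le\frac{\log|\mathcal Q|}L.\tag{14}$$

**Proof of (i).** Let $\mathcal Q$ consist of the $2^k-1$ uniform distributions on subsets of $\mathcal Y$. Order the probabilities of $u$ as $u_{(1)}\ge\dots\ge u_{(k)}$, and put $u_{(k+1)}=0$. Give weight $i\,(u_{(i)}-u_{(i+1)})$ to the uniform distribution on the $i$ most probable labels.

This is a rounding. The expected largest probability of its output is

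$$\sum_i(u_{(i)}-u_{(i+1)})=u_{(1)},$$

so it preserves $H_0$ in expectation. By (13),

$$\frac1n\sum_b\mathbb E\,H_0(W_b)=\frac1N\sum_{b,j}\mathbb E\,H_0(u_{b,j}).$$

The function $H_0$ is 1-Lipschitz in total variation. Pinsker's inequality therefore gives $H_0(u)\ge H_0(v)-\sqrt{\mathrm{KL}(u\|v)/2}$. Jensen's inequality and (14) prove (2).

**Proof of (ii).** Round $u$ to the empirical distribution $\hat u$ of $L$ independent draws from $u$. Then $|\mathcal Q|\le(L+1)^{k-1}$, and

$$\mathbb E\,\mathrm{KL}(\hat u\|u)\le\sum_{y:\,u(y)>0}\frac{\operatorname{Var}\hat u(y)}{u(y)}\le\frac{k-1}L.$$

Under the conditioning in (13), $W_b$ has mean $u_{b,J_b}$, while $u_{b,J_b}$ and $v_{b,J_b}$ are fixed. Hence

$$\mathbb E\,\mathrm{KL}(W_b\|v_{b,J_b})=\mathbb E\,\mathrm{KL}(W_b\|u_{b,J_b})+\mathbb E\,\mathrm{KL}(u_{b,J_b}\|v_{b,J_b}).$$

Averaging over $b$ and using (14) proves the inequality in (3). Equation (13) also gives

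$$\mathbb E\,\mathrm{KL}(W_b\|v_{b,J_b})=-\mathbb E\,H(W_b)-\frac1L\sum_j\mathbb E\log v_{b,j}(Y_{b,j}).$$

Since $-\sum_{b,j}\mathbb E\log v_{b,j}(Y_{b,j})=H(\mathrm p)$, the equality in (3) follows. ∎

## Appendix B. Proof of Theorem 3

For (i) and (ii), use labels $\pm1$. We define a distribution on two consecutive blocks and take $n/2$ independent copies. Let $y$ and $y'$ be the retained labels of one such pair of blocks.

**Proof of (i).** The first block consists of independent fair signs, with sum $S$. If $S>0$, all the labels of the second block equal $+1$. Otherwise they are independent fair signs.

The sequential Bayes risk is $1/2$ in the first block. In the second block it is $\frac12\mathbb P\{S\le0\}=\mathbb P\{y'=-1\}$.

Khinchin's inequality gives $\mathbb E|S|\ge\sqrt{L/2}$ (Szarek, 1976). Hence

$$\mathbb E\,yy'=\frac{\mathbb E\big[S\,\mathbb I\{S>0\}\big]}L\ge\frac1{2\sqrt{2L}},\qquad\mathbb P\{y\ne y'\}\le\frac12-\frac1{4\sqrt{2L}}.$$

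Consider the statistic

$$G=\frac1n\sum_{i=1}^{n/2}\Big(\mathbb I\{y_{2i-1}\ne y_{2i}\}+\mathbb I\{y_{2i}=-1\}\Big).$$

It counts the errors made when $y_{2i-1}$ is predicted by $y_{2i}$ and $y_{2i}$ is predicted by $+1$. For independent labels, each prediction is independent of its target, so $G$ satisfies (6). By (1), every decoupling therefore satisfies

$$\frac1n\sum_b\mathbb E\,H_0(W_b)\le\mathbb E\,G(Y_J)\le R_{\rm seq}(\mathrm p)-\frac1{8\sqrt{2L}}.\tag{15}$$

**Proof of (ii).** A sign with mean $m$ has entropy

$$e(m)=\log2-\sum_{i\ge1}\frac{m^{2i}}{2i(2i-1)}.$$

The coefficients with $i\ge2$ sum to $\log2-\frac12<\frac15$. Thus

$$\log2-\frac{m^2}2-\frac{m^4}5\le e(m)\le\log2-\frac{m^2}2.$$

Let $\theta$ be uniform on $[-a,a]$, where $a=L^{-1/4}$. Given $\theta$, let the $2L$ labels $Y'$ of the two blocks be independent with mean $\theta$.

Their average estimates $\theta$ with mean squared error at most $1/(2L)$. The Gaussian distribution maximizes differential entropy for a given second moment, so

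$$I(\theta;Y')\ge\log(2a)-\frac12\log\frac{\pi e}L\ge\frac14\log L-0.4.$$

We have $\mathbb E\theta^4=1/(5L)$ and $H(Y')=2L\,\mathbb E\,e(\theta)+I(\theta;Y')$. Therefore

$$\frac{H(\mathrm p)}N\ge\log2-\frac{\mathbb E\theta^2}2+\frac{\log L-2}{8L}.$$

In any decoupling, let $m$ and $m'$ be the conditional means of $y$ and $y'$. Then

$$\mathbb E\theta^2=\mathbb E\,yy'=\mathbb E\,mm'\le\tfrac12\,\mathbb E(m^2+m'^2).$$

It follows that $\frac12\mathbb E\big(e(m)+e(m')\big)\le\log2-\frac12\mathbb E\theta^2$. Averaging over the pairs of blocks proves (ii).

**Large alphabets.** Let $Y$ be a uniformly random permutation of the $k=nL$ labels. Then $H(\mathrm p)/N=\log(k!)/k\ge\log k-1$.

The retained labels are always distinct, so (1) forces $W_1,\dots,W_n$ to have disjoint supports. By concavity of the logarithm, $\frac1n\sum_bH(W_b)\le\log(k/n)=\log L$. ∎

## Appendix C. Proof of Corollary 4

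Let $\mathrm p$ be absolutely continuous with respect to $\mathrm q$, and take the decoupling of Theorem 2(ii). By (1) and (3),

$$\mathbb E\,D_J(W)=-\sum_b\mathbb E\,H(W_b)-\frac1L\,\mathbb E_{\mathrm p}\log\mathrm q(Y)\le\frac{\mathrm{KL}(\mathrm p\|\mathrm q)}L+n\eta_L.$$

For (i), apply this inequality to the conditional distribution of $Y$ given each value of $A$. The average of the relative entropies is $I(A;Y)$.

For (ii), apply it to $\mathrm p\propto e^{L\bar g}\mathrm q$. By (1), $\mathbb E_{\mathrm p}\bar g=\mathbb E[\mathbb E_Wg_J]$. Hence

$$\frac1L\log\mathbb E_{\mathrm q}e^{L\bar g}=\mathbb E_{\mathrm p}\bar g-\frac{\mathrm{KL}(\mathrm p\|\mathrm q)}L\le\mathbb E\big[\mathbb E_Wg_J-D_J(W)\big]+n\eta_L,$$

which implies (4).

For (iii), apply (4) to the functions $\kappa n\,g_J$. The expression being maximized is at most $\kappa nr$ when $D_J(w)\le\kappa n$, and it is negative otherwise. Thus

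$$\log\mathbb E\,e^{\kappa N\bar g}\le\kappa Nr+N\eta_L,$$

and Markov's inequality gives (5). ∎

## Appendix D. Proof of Lemma 6

If $\mathcal C$ attains the maximum in $\varphi(f)$, then (7) gives, for every $y$,

$$1-\sigma(f)(y)\le1-\frac1{|\mathcal C|}+\frac1{|\mathcal C|}\sum_{y'\in\mathcal C}f(y')-f(y).\tag{16}$$

The estimates $\tilde f_b(x,y)$ are unbiased. For finite $T$, each is an average of $T$ independent terms in an interval of length $nB$. Hoeffding's lemma then gives

$$\mathbb E\max_y\big(\tilde f_b(x,y)-f_b(x,y)\big)\le\zeta.\tag{17}$$

For $0\le b\le n$, define

$$V_b=n\,\mathbb E\,G\big(z_{1,J'_1},\dots,z_{b,J'_b},(x_{b+1,J_{b+1}},U_{b+1}),\dots,(x_{n,J_n},U_n)\big),$$

where the expectation is over $J'$ and $U$ only. Definition (8) gives the two identities

$$\frac1L\sum_jf_b(z_{b,j})=-V_b,\qquad\frac1{|\mathcal C_b|}\sum_{y\in\mathcal C_b}f_b(x_{b,J_b},y)=-V_{b-1}.$$

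Condition on $(J_t,\mathcal C_t)_{t>b}$. This fixes $f_b$, $\mathrm h_b$ and $V_b$, and leaves $J_b$ uniform. Apply (16) with $f=\tilde f_b(x_{b,J_b},\cdot)$ and $y=y_{b,J_b}$, and take expectations. By (17) and the two identities,

$$\mathbb E\,\frac1L\sum_j\ell(\mathrm h_b,z_{b,j})\le\mathbb E\Big[1-\frac1{|\mathcal C_b|}+V_b-V_{b-1}\Big]+\zeta.$$

The differences $V_b-V_{b-1}$ telescope when we sum over $b$, and $V_n=n\overline G$. For every outcome of the algorithm, $V_0$ evaluates $G$ on independent labels that are uniform on $\mathcal C_1,\dots,\mathcal C_n$. By (6),

$$V_0\ge\sum_b\Big(1-\frac1{|\mathcal C_b|}\Big).$$

The sum over $b$ is therefore at most $n\overline G+n\zeta$. Dividing by $n$ completes the proof. ∎

## Appendix E. Proof of Theorem 7

Take $T=\infty$. For fixed $J\in[L]^n$ and fixed $\mathcal C=(\mathcal C_1,\dots,\mathcal C_n)$, let $\mathrm h_b^{J,\mathcal C}$ be the rule defined through (8). It depends on the labels only through the blocks before $b$. Using it throughout block $b$, for each $b$, gives a sequential predictor. For each $J$ there are $(2^k-1)^n$ such predictors.

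For a convex loss in $[0,1]$, the exponentially weighted forecaster with $M$ experts has regret at most $\sqrt{(N/2)\log M}$ over $N$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Run it for each $J$, and average the predictions over $J$. The loss is linear, so the resulting error rate is at most

$$\mathbb E_J\min_{\mathcal C}\frac1N\sum_{b,j}\ell(\mathrm h_b^{J,\mathcal C},z_{b,j})+\varepsilon_L.$$

For every array of samples, Algorithm 1 outputs a uniform $J$. Lemma 6 therefore bounds the first term by $\overline G$, which proves (9).

Given the preceding labels, the expected loss at position $(b,j)$ is at least $H_0(v_{b,j})$. The losses lie in $[0,1]$, so (10) follows from (9) and the Hoeffding–Azuma inequality.

Finally, take the distribution and the guarantee in (15). Every sequential predictor has expected error rate at least

$$R_{\rm seq}(\mathrm p)\ge\mathbb E\,\overline G+\frac1{8\sqrt{2L}}.$$

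This proves the last claim. ∎

## Appendix F. Proof of Theorem 8

Fix $J$ and $\mathcal C$, and let $\mathrm h_b^{J,\mathcal C}$ be the corresponding rules for the given value of $T$. Define

$$M^{J,\mathcal C}=\sum_b\sum_{j\ne J_b}\Big(R(\mathrm h_b^{J,\mathcal C})-\ell(\mathrm h_b^{J,\mathcal C},z_{b,j})\Big).$$

Condition on the $n$ samples $z_{b,J_b}$, and reveal the other samples in order. Each rule $\mathrm h_b^{J,\mathcal C}$ is determined before the remaining samples of block $b$ are revealed. Thus $M^{J,\mathcal C}$ is a sum of at most $N$ martingale differences, each with conditional range of length at most one. For $\lambda>0$, Hoeffding's lemma gives

$$\mathbb E\,e^{\lambda M^{J,\mathcal C}}\le e^{\lambda^2N/8}.$$

Let $Z=\mathbb E_J\max_{\mathcal C}M^{J,\mathcal C}$. Jensen's inequality gives $\mathbb E\,e^{\lambda Z}\le(2^k-1)^ne^{\lambda^2N/8}$. Taking $\lambda=4t$, we obtain

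$$\mathbb P\{Z>Nt\}\le(2^k-1)^ne^{-2Nt^2}.\tag{18}$$

The $n$ terms omitted from $M^{J,\mathcal C}$ contribute at most $n$. Given the samples, the vector $J$ produced by Algorithm 1 is uniform. Averaging over the algorithm and using Lemma 6,

$$R(\mathrm h)\le\overline G+\zeta+\frac nN+\frac ZN.$$

Choosing $t$ so that the right side of (18) equals $\delta$ proves (11). ∎
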